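# Competing with Action Cycles of Every Length in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic Markov decision processes with adversarial rewards and bandit feedback, where the competitor repeats an action cycle that may be much longer than the number of states. When the agent is given a cap $L$ on the cycle length, we show that the minimax regret is $\tilde\Theta(T^{2/3}+\sqrt{LT})$. We then remove the cap. We present an efficient agent whose regret against cycles of length $k$ is $T^{6/7+o(1)}+\tilde O(\sqrt{kT})$, for all $k$ simultaneously. With a different tuning, it keeps the optimal regret $\tilde O(T^{2/3})$ against deterministic policies and still has sublinear regret for every $k\le T/\mathrm{polylog}\,T$. Such guarantees are impossible for general competitor classes of the same size. They hold for cycles because the reward of the best cycle of length at most $L$ can be estimated from roughly $\sqrt L$ observations.

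## 1 INTRODUCTION

Whoever designs an online decision making agent must choose its benchmark. A small class of competitors allows a strong guarantee but may overlook profitable behavior. A large class overlooks less but takes longer to learn. When all rewards are observed, the choice can be left to the agent, which runs one learner per class and follows the best. Under bandit feedback this generally fails, because learning a large class takes exploration, and the exploration is charged to the regret against the small class.

In this paper, we study this choice in the setting of Arora et al. (2012). An agent moves through a known *deterministic Markov decision process* (DMDP) for $T$ rounds. An adversary fixes time-varying rewards in advance, and the agent sees only those that it collects. The MarcoPolo algorithm of Arora et al. relies on the fact that a deterministic policy ends up repeating an *action cycle*. It takes a cap $L$ from the user and competes with cycles of length at most $L$, simple or not.

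If policies are the only concern, the cap never needs to exceed the number of states $n$. Longer cycles are natural competitors too. A vehicle may follow a daily or a weekly timetable on a small road network, and a controller with $m$ memory states can trace a cycle of length $mn$. The user is unlikely to know which time scale the rewards will favor. We therefore ask what long cycles cost, and whether the agent needs a cap at all.

Let $\mathrm{Reg}(k)$ denote the expected regret against the best repeated action cycle of length at most $k$. We first show that the best achievable value of $\mathrm{Reg}(L)$, for a given $L$, is

$$\tilde\Theta\big(T^{2/3}+\sqrt{LT}\big)$$

(Theorems 2 and 3). Thus cycles of length up to $T^{1/3}$ come for free.

Our main contribution is *Rustichello*, an agent that competes with all lengths at once (Theorem 9). It has an exploration budget as its parameter, and two settings are of particular interest. With the first,

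$$\mathrm{Reg}(k)\le T^{6/7+o(1)}+\tilde O(\sqrt{kT})\qquad\text{for all }k .$$

With the second,

$$\mathrm{Reg}(k)\le\begin{cases}\tilde O(T^{2/3})&\text{for }k\le T^{1/3},\\ T^{14/15+o(1)}+\tilde O(\sqrt{kT})&\text{for all }k .\end{cases}$$

The second agent is optimal both for $k\le T^{1/3}$ and for $k\ge T^{13/15+o(1)}$. Up to logarithmic factors, its regret is sublinear at every length where sublinear regret is possible. We do not know whether these bounds are tight at intermediate lengths. The agent is named after Rustichello da Pisa, who wrote Marco Polo's book and so reported on the wealth of places that he had never visited.

The idea is that it is much cheaper to find out how well the best long cycle is doing than to find the cycle. From a sparse sample, the agent builds a surrogate reward sequence with nearly the right Fourier coefficients. The surrogate can misjudge only a few cycle lengths. Those lengths are detected by a birthday test and examined individually. The agent then hands control to a learner for long cycles at a random time, with a probability that doubles as the evidence grows. The expected gain from having switched early covers the expected loss from switching in vain.

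### 1.1 RELATED WORK

MarcoPolo has regret $\tilde O(L^2T^{3/4})$. Dekel and Hazan (2013) improved the rate against deterministic policies to $T^{2/3}$. Dekel et al. (2014) proved this optimal through bandits with switching costs, a problem whose exact logarithmic factor was found by Gan (2026). Chandrasekaran and Tewari (2021) obtained a $\sqrt T$ rate with full information. These papers do not address cycles longer than $n$. Running EXP4 (Auer et al., 2002) over all cycles, with one update per block of rounds, gives order $L^{1/3}T^{2/3}$. For bandits without states, Oh et al. (2019) obtained order $\sqrt{LT}$ against periodic sequences, given the cap. Our algorithm for a given cap uses the cycle polytope of Arora et al. (2012) and the entropic update of Zimin and Neu (2013). Its top level favors under-explored learners, as in Agarwal et al. (2017).

Removing the cap is a model selection problem. Foster et al. (2020) asked whether regret $T^{\alpha}(\log|\Pi|)^{1-\alpha}$, for some $\alpha<1$, can hold simultaneously over nested policy classes $\Pi$. Marinov and Zimmert (2021) showed that in general it cannot. Our first bound has this form for cycles, with any $\alpha>6/7$. Positive results against oblivious adversaries are known for competitors that rarely switch (Qian and Wei, 2026; Zhang, 2026). Like ours, they let negative regret pay for exploration. They do not cover cycles, which may change action on every round.

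Estimating the value of a class faster than one can learn it was used for stochastic linear contextual bandits by Foster et al. (2019); see also Kong et al. (2020). Square-root sampling for testing the periodicity of a sequence appears in Ergün et al. (2010). Our task is different, since a periodic component of the rewards need not be profitable. Our surrogate is an online form of the regularity lemma of Trevisan et al. (2009), built by defensive forecasting (Vovk et al., 2005). Our estimator for a single length uses multilevel Monte Carlo (Giles, 2008).

## 2 PRELIMINARIES

A DMDP has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of at least two actions, a transition function $f:\mathcal S\times\mathcal A\to\mathcal S$, and an initial state $s_1$. We call the elements of $\mathcal E=\mathcal S\times\mathcal A$ *edges*. A *walk* is a sequence of edges $u_1,u_2,\ldots$ in which the state of $u_{t+1}$ is $f(u_t)$. The adversary fixes $r_1,\ldots,r_T:\mathcal E\to[0,1]$ before play begins. On round $t$ the agent traverses an edge $e_t$ and observes only $r_t(e_t)$. We adopt the connectivity assumption of Arora et al. (2012), and take it to include the case $s=s'$.

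**Assumption 1.** *There is an integer $d\ge1$ such that every state $s'$ can be reached from every state $s$ in exactly $d$ steps.*

Let $\mathcal W_k$ be the set of infinite walks with period $k$, starting from any state. These are the repeated action cycles of length $k$, and $|\mathcal W_k|\le n|\mathcal A|^k$. For an interval $I\subseteq[T]$, define

$$V_L(I)=\max_{k\le L}\ \max_{u\in\mathcal W_k}\ \sum_{t\in I}r_t(u_t),\qquad \mathrm{Reg}(L)=V_L([T])-\mathbb E\sum_{t=1}^Tr_t(e_t).$$

We abbreviate $V_L([t])$ to $V_L(t)$. Every $k\le L$ has a multiple in $(L/2,L]$, so the maximum can be restricted to that range. For adjacent intervals, $V_L(I\cup I')\le V_L(I)+V_L(I')$. The regret against deterministic policies is at most $\mathrm{Reg}(n)+n$.

The notation $O(\cdot)$ hides factors polynomial in $n$, $|\mathcal A|$ and $d$, and $\tilde O(\cdot)$ also hides powers of $\log T$. We assume that $T$ is sufficiently large in terms of the DMDP. *With high probability* means with probability at least $1-T^{-c}$, where the constant $c$ can be made as large as we like by changing the hidden constants. Finally, $D$ is the largest number of divisors of an integer in $[T]$. The classical divisor bound gives $D=T^{o(1)}$.

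### 2.1 COUNTING THE COMPETITORS IS NOT ENOUGH

The number of cycles of length at most $k$ is exponential in $k$. Our main theorem cannot follow from this count, as the next example shows. It is a simple instance of the phenomenon found by Marinov and Zimmert (2021).

**Proposition 1.** *Let $1\le B\le T/100$. There is a set of $\exp(O(B\log T))$ action sequences with the following property. Any agent that guarantees regret at most $B$ against deterministic policies has, for some rewards, regret at least $T/80$ against this set.*

*Proof.* Let one action $a$ pay $\sigma_t\in\{0,1\}$ on round $t$, in every state, and let all other actions pay $1/2$. Suppose first that the $\sigma_t$ are independent with mean $1/4$. Then the agent plays $a$ at most $4B$ times in expectation. So with probability at least $1/2$, it plays $a$ fewer than $w=\lceil8B\rceil$ times.

This probability is unchanged if the $\sigma_t$ are only $w$-wise independent with mean $1/4$. Such a distribution exists with support size at most $(2T)^w$: evaluate a random polynomial of degree less than $w$ over a field of size $2^m\in[T,2T)$, and test whether each value lies in a fixed quarter of the field.

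For each $\sigma$ in the support, include a sequence that plays $a$ exactly when $\sigma_t=1$. This sequence is optimal on every round. By Chebyshev's inequality, $\sum_t\sigma_t\ge T/5$ with probability at least $3/4$. The expected regret is therefore at least $\frac14\cdot\frac12(T/5-w)\ge T/80$. $\square$

Thus an agent with regret $\tilde O(T^{2/3})$ against policies has linear regret against some class of $\exp(\tilde O(T^{2/3}))$ sequences. We will see that it can nevertheless compete with the far larger class of cycles of length $T^{0.99}$.

## 3 SOLUTION FOR A GIVEN CAP

We begin with the case where $L$ is given. As in MarcoPolo, there is one learner per cycle length and a master that chooses among them. Here, however, the learners are never restarted, and each of them learns from every observation.

Let $\tau=\lceil T^{1/3}\rceil$ and $L'=\max\{L,\tau\}$. We use the lengths $k\in(L',2L']$, which include a multiple of every length up to $L$. Let $\mathcal X_k\subset\mathbb R^{[k]\times\mathcal E}$ be the convex hull of the indicator vectors of closed walks of length $k$ from $s_1$. This is a flow polytope, and its points can be decomposed efficiently into walks (Arora et al., 2012). Let $\mathrm{proj}_k(q)$ be the point $p\in\mathcal X_k$ that minimizes

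$$\mathrm{KL}(p\|q)=\sum_i\big(p_i\log(p_i/q_i)-p_i+q_i\big).$$

Learner $k$ divides time into *laps* of $k$ rounds and proposes a point $p^{k,j}\in\mathcal X_k$ for lap $j$. For a round $t$ of that lap, $q^k_t$ denotes the corresponding row of $p^{k,j}$, which is a distribution on $\mathcal E$. Given loss estimates $\hat\ell_t\ge0$, and writing $\hat\ell^{k,j}$ for those of lap $j$, we set

$$p^{k,1}=p^{k,2}=\mathrm{proj}_k(\mathbf 1/|\mathcal E|),\qquad p^{k,j+2}=\mathrm{proj}_k\big(p^{k,j}\exp(-\eta\hat\ell^{k,j})\big), \tag{1}$$

with coordinatewise operations. The master divides time into *blocks* of $\tau$ rounds. A block that meets lap $j+2$ begins after lap $j$ has ended, so all the $q^k_t$ of a block are known when it begins.

---
**Algorithm 1:** Given cap $L$

**initialize:** $\eta=\sqrt{L'/T}$, $\ \mu=1/\sqrt{\tau T}$, $\ \psi(z)=(1-\exp(-\eta z))/\eta$, and $w_1$ uniform on the lengths

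**for** each block $b=1,2,\ldots$

1. Draw $k\sim w_b$. For each lap $j$ of learner $k$ that meets the block, draw a closed walk with mean $p^{k,j}$. Concatenate these walks.
2. Use the first $d$ rounds of the block to join this walk, and set $\hat\ell_t=0$ on those rounds.
3. Follow the walk on the remaining rounds. With $q_t=\sum_{k'}w_b(k')q^{k'}_t$, set $\hat\ell_t(e_t)=(1-r_t(e_t))/q_t(e_t)$, and set $\hat\ell_t(e)=0$ for $e\ne e_t$.
4. For every length $k$, apply Eq. (1) to any completed lap, and set
$$c_b(k)=\sum_{t\in b}\langle q^k_t,\psi(\hat\ell_t)\rangle,\qquad w_{b+1}(k)\propto w_b(k)\exp(-\mu c_b(k)).$$

---

**Theorem 2.** *For every reward sequence and all $L,t\le T$, the expected reward of Algorithm 1 on the first $t$ rounds is at least $V_L(t)-\tilde O(T^{2/3}+\sqrt{LT})$.*

*Proof.* We may assume $t=T$, by setting later rewards to zero. Let $\ell_t=1-r_t$ on the rounds of step 3. Let $\ell_t=\hat\ell_t=0$ on all other rounds, including those after $T$.

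View the best competitor as a walk with a period $k\in(L',2L']$. Change the first and last $d$ steps of its cycle so that the cycle starts and ends at $s_1$. Call the resulting walk $u$, and write $u$ also for its indicator vector in $\mathcal X_k$. These changes and the rounds of step 2 cost $O(T/\tau)$ in total, so it remains to bound $\mathbb E\sum_t\ell_t(e_t)-\sum_t\ell_t(u_t)$.

The Pythagorean inequality for $\mathrm{KL}$ gives

$$\mathrm{KL}(u\|p^{k,j+2})\le\mathrm{KL}(u\|p^{k,j})+\eta\langle u,\hat\ell^{k,j}\rangle-\eta\langle p^{k,j},\psi(\hat\ell^{k,j})\rangle ,$$

as well as $\mathrm{KL}(u\|p^{k,1})\le k\log|\mathcal E|$. Summing over the laps,

$$\sum_bc_b(k)\le\sum_t\hat\ell_t(u_t)+\frac{2k\log|\mathcal E|}{\eta}. \tag{2}$$

The master's losses are nonnegative, so the standard bound for exponential weights applies:

$$\sum_b\langle w_b,c_b\rangle\le\sum_bc_b(k)+\frac{\log L'}{\mu}+\frac\mu2\sum_b\langle w_b,c_b^2\rangle . \tag{3}$$

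For $z\ge0$ we have $z-\eta z^2/2\le\psi(z)\le z$. Also $\langle q_t,\hat\ell_t\rangle=\ell_t(e_t)$. Together with Jensen's inequality, these facts give

$$\langle w_b,c_b\rangle\ge\sum_{t\in b}\Big(\ell_t(e_t)-\frac\eta2\langle q_t,\hat\ell_t^2\rangle\Big),\qquad\langle w_b,c_b^2\rangle\le\tau\sum_{t\in b}\langle q_t,\hat\ell_t^2\rangle .$$

Given the history before the block, the edge $e_t$ in step 3 has distribution $q_t$. Hence $\mathbb E\hat\ell_t\le\ell_t$ and $\mathbb E\langle q_t,\hat\ell_t^2\rangle\le|\mathcal E|$. Combining with Eqs. (2) and (3),

$$\mathbb E\sum_t\ell_t(e_t)-\sum_t\ell_t(u_t)\le\frac{4L'\log|\mathcal E|}{\eta}+\frac{\log L'}{\mu}+\frac{(\eta+\mu\tau)|\mathcal E|T}{2}.$$

The right-hand side is $\tilde O(\sqrt{L'T}+\sqrt{\tau T})$. $\square$

This rate is optimal in every DMDP with more than one state.

**Theorem 3.** *Suppose that $n\ge2$ and $\max\{n,2d\}\le L\le T$. For every agent, there are rewards with $\mathrm{Reg}(L)=\tilde\Omega(T^{2/3})$ and rewards with $\mathrm{Reg}(L)=\Omega(\sqrt{LT})$.*

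*Proof.* Dekel et al. (2014, Theorem 1) consider the two-armed bandit with losses in $[0,1]$ and a unit cost per switch. They show that every player has expected regret $\tilde\Omega(T^{2/3})$ on some fixed loss sequence $\ell_1,\ldots,\ell_T$.

Let the walk $u^1$ repeat a simple cycle of length at least two, and let $u^2_t=u^1_{t+1}$. The two walks are never in the same state at the same time. Set $r_t(u^i_t)=1-\ell_t(i)/2$, and set all other rewards to zero. An agent defines a bandit player, which plays arm $i$ when $e_t=u^i_t$ and otherwise keeps its previous arm. Each switch after the first round directly follows a round on which the agent is on neither walk. On such a round the agent loses $1$, while the player pays at most $2$ including the switch. So the player's regret is at most $2\,\mathrm{Reg}(L)+1$, which proves the first claim.

For the second claim, give each pair of a round and an action an independent fair bit as its reward, in every state. Any agent earns $T/2$ in expectation. In each of the first $L-d$ residue classes modulo $L$, choose the action with the largest total. Each choice gains $\Omega(\sqrt{T/L})$ over the mean in expectation. Use the last $d$ positions to close the cycle. Their bits are independent of the earlier choices, so they lose nothing in expectation. $\square$

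## 4 ESTIMATING THE BENCHMARK

In this section we set aside the agent's movement and solve a sampling problem. A *table* is a fixed sequence $x$ of rows $x_1,\ldots,x_T:\mathcal E\to[0,1]$. A *monitor* passes over the table once. Before round $t$ it decides whether to read $x_t$, and it cannot return to a row that it has skipped. After round $t$ it must estimate

$$v_k(x,t)=\max_{u\in\mathcal W_k}\sum_{i\le t}x_i(u_i)\qquad\text{for every }k\in(L/2,L].$$

Throughout the section, $T^{1/3}\le L\le T$ and $\sqrt{L/T}\le\epsilon\le1$, and $k$ ranges over $(L/2,L]$. We set

$$N=100\sqrt{DL}\,\epsilon^{-7/2},\qquad\rho=N/T,\qquad\theta=\epsilon^2T^2/L\ \ge T .$$

Our goal is error $\tilde O(\epsilon T)$ from $\tilde O(N)$ rows. We may assume $\rho<1$, since otherwise the monitor can read everything. A *$\rho$-sample* is a random set that contains each round independently with probability $\rho$.

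A single length can be handled cheaply. We call the following procedure, given in Appendix A, an *audit*.

**Lemma 4.** *For each $k$, one can draw a set of $O(\epsilon^{-3})$ rounds, without looking at the table, with the following property. For any fixed table $x$, with high probability and for all $t$, the drawn rows up to round $t$ yield an estimate of $v_k(x,t)$ with error $\tilde O(\epsilon T)$.*

Auditing every length would take too many rows. We will therefore run most audits on a surrogate table, which is known to the monitor and costs nothing to read.

**Lemma 5.** *A monitor that reads one $\rho$-sample can produce a table $y$, with $y_t$ known before round $t$, such that the residual $z=x-y$ has the following property with high probability. For every edge $e$, interval $I\subseteq[T]$, and complex $\omega$ with $\omega^{2T}=1$,*

$$\Big|\sum_{t\in I}z_t(e)\,\omega^t\Big|=\tilde O(T/\sqrt N). \tag{4}$$

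*Proof.* We treat each edge separately and omit it from the notation. Let $\Phi$ be the list of $8T$ functions $\pm\cos(\pi jt/T)$ and $\pm\sin(\pi jt/T)$ of $t$, for $0\le j<2T$. Let $\tilde z_t=z_t/\rho$ if round $t$ is sampled, and $\tilde z_t=0$ otherwise. With $\lambda=\sqrt N/T$, define

$$w_t(\phi)=\exp\Big(\lambda\sum_{i\le t}\phi(i)\tilde z_i\Big),\qquad y_t=\mathbf 1\Big[\sum_{\phi\in\Phi}w_{t-1}(\phi)\phi(t)>0\Big].$$

Since $x_t\in[0,1]$, this choice ensures that $z_t\sum_\phi w_{t-1}(\phi)\phi(t)\le0$.

Given the past, $\tilde z_t$ has mean $z_t$ and second moment at most $1/\rho$. Note that $\lambda\le\rho$ and $\lambda^2/\rho=1/T$. Using $\exp(v)\le1+v+v^2$ for $|v|\le1$, we get

$$\mathbb E\sum_\phi w_t(\phi)\le(1+1/T)\,\mathbb E\sum_\phi w_{t-1}(\phi),$$

so $\mathbb E\sum_\phi w_t(\phi)\le24T$ for all $t$. The differences $z_i-\tilde z_i$ have conditional mean zero, and their magnitude and conditional variance are at most $1/\rho$. The same inequality therefore gives $\mathbb E\exp\big(\lambda\sum_{i\le t}\phi(i)(z_i-\tilde z_i)\big)\le3$.

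By Markov's inequality and a union bound, with high probability $\sum_{i\le t}\phi(i)z_i\le O(\log T)/\lambda$ for all $\phi$ and $t$. Taking real and imaginary parts, and differences of prefixes, gives Eq. (4). $\square$

When $N\ll L$, the surrogate cannot be right about every length, since it has seen too little to reproduce a random pattern of period $k$. We measure its error at length $k$ by

$$Q_k(I,e)=\sum_{a=1}^kS_a^2,\qquad\text{where }S_a=\sum_{t\in I,\ t\equiv a\ (\mathrm{mod}\ k)}z_t(e).$$

By the Cauchy–Schwarz inequality, every $u\in\mathcal W_k$ satisfies

$$\Big|\sum_{t\in I}z_t(u_t)\Big|\le\sum_{e\in\mathcal E}\sqrt{k\,Q_k(I,e)} . \tag{5}$$

A *dyadic interval* is a subset of $[T]$ of the form $\{i2^j+1,\ldots,(i+1)2^j\}$. Call $k$ *exceptional* if $Q_k(I,e)\ge2\theta$ for some dyadic interval $I$ and edge $e$. The next lemma is where the arithmetic of cycles enters.

**Lemma 6.** *If Eq. (4) holds, the number of exceptional lengths is $\tilde O\big(DL/(\epsilon^4N)\big)$.*

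*Proof.* Fix $I$ and $e$, and let $\gamma(h)=\sum_{t:\ t,t+h\in I}z_t(e)z_{t+h}(e)$. Extend the residual on $I$ by zeros to $\mathbb Z/2T\mathbb Z$, and let $F(\omega)$ be the sum in Eq. (4). Applying Parseval's identity twice,

$$\sum_{h\ge1}\gamma(h)^2\le\frac1{2T}\sum_\omega|F(\omega)|^4\le|I|\max_\omega|F(\omega)|^2=\tilde O(|I|\,T^2/N).$$

On the other hand,

$$Q_k(I,e)=\gamma(0)+2\sum_{1\le j\le T/k}\gamma(jk),$$

and $\gamma(0)\le T\le\theta$. If $Q_k(I,e)\ge2\theta$, then $\sum_j\gamma(jk)\ge\theta/2$. This sum has at most $2T/L$ terms, so $\sum_j\gamma(jk)^2\ge\theta^2L/(8T)$.

A lag $h\le T$ is a multiple of at most $D$ lengths. The number of $k$ with $Q_k(I,e)\ge2\theta$ is therefore at most

$$\frac{8T}{\theta^2L}\cdot D\sum_{h\ge1}\gamma(h)^2=\tilde O\Big(\frac{|I|}{T}\cdot\frac{DL}{\epsilon^4N}\Big).$$

Now sum over the edges and over the dyadic intervals, whose lengths total $O(T\log T)$. $\square$

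To find the exceptional lengths, take two independent $\rho$-samples. Let $S_a'$ and $S_a''$ be the importance-weighted estimates of $S_a$ from the two samples. The pair of samples *votes for* $(k,I,e)$ if $\sum_aS'_aS''_a\ge3\theta$. The same pair serves all triples.

---
**Algorithm 2:** Monitor with parameters $L,\epsilon$

All random choices below are independent.

1. Construct the surrogate $y$ of Lemma 5.
2. Read $\Theta(\log T)$ pairs of $\rho$-samples. *Flag* $k$ at the end of the first round $t_k$ such that, for some edge $e$ and some dyadic $I$ ending at $t_k$, most pairs vote for $(k,I,e)$. If there is no such round, $t_k=\infty$.
3. For each $k$, audit the table $x^k$ whose rows are $y_t$ for $t\le t_k$ and $x_t$ for $t>t_k$. Report the estimates of this audit.

---

**Theorem 7.** *With high probability, Algorithm 2 reads $\tilde O(\sqrt{DL}\,\epsilon^{-7/2})$ rows of $x$, and estimates $v_k(x,t)$ within $\tilde O(\epsilon T)$ for all $k\in(L/2,L]$ and $t\le T$.*

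*Proof.* Condition on a surrogate that satisfies Eq. (4). Fix $(k,I,e)$ and write $Q=Q_k(I,e)$. A residue class contains at most $4T/L$ rounds, so $S'_a$ and $S''_a$ have variance at most

$$\sigma^2=\frac{4T}{L\rho}=\frac{4\theta}{\epsilon^2N}\le\frac{\theta}{25\sqrt L}.$$

All these variables are independent. Hence $\sum_aS'_aS''_a$ has mean $Q$ and variance at most

$$L\sigma^4+2\sigma^2Q\le\frac{\theta^2}{625}+\frac{2\theta Q}{25}.$$

By Chebyshev's inequality, a pair votes with probability at most $1/4$ if $Q\le2\theta$, and with probability at least $3/4$ if $Q\ge6\theta$. With high probability, every majority is therefore correct in these two cases. Then only exceptional lengths are flagged, and $Q_k(I,e)<6\theta$ for every dyadic $I$ that ends before $t_k$. Condition on such an outcome of step 2, which fixes the tables $x^k$.

A prefix that ends before $t_k$ is a disjoint union of $O(\log T)$ dyadic intervals. Applying Eq. (5) to each, and allowing an error of $1$ on round $t_k$, we get

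$$|v_k(x^k,t)-v_k(x,t)|\le1+O(\log T)\sqrt{6L\theta}=\tilde O(\epsilon T).$$

Lemma 4, applied to $x^k$, now gives the claimed accuracy.

Steps 1 and 2 read $\tilde O(N)$ rows with high probability. An audit reads rows of $x$ only after its length is flagged. By Lemmas 4 and 6, the audits read $\tilde O\big(DL/(\epsilon^7N)\big)=\tilde O(N)$ rows in total. $\square$

## 5 SOLUTION WITHOUT A CAP

Suppose the monitor reports that long cycles have been doing well. It is not safe simply to raise the cap. The pattern may stop at that moment, and the agent would pay for a larger learner without having earned anything from it. We resolve this by raising the cap at a random time.

We first describe the rule abstractly. Set

$$H=\lceil2\log_2T\rceil+3,\qquad\Lambda=22H+5 .$$

Take caps $L_0\le\cdots\le L_M$ and write $U_i=V_{L_i}$. Take numbers $R_0,\ldots,R_M\in[1,T^2]$ with $R_i\ge\Lambda R_{i-1}$. Assume the following.

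* **(A)** A learner of level $i$ can be started after any round $t'$. For every $t\ge t'$, its expected reward on $(t',t]$ is at least $U_i((t',t])-R_i$.
* **(B)** Fixed numbers $\hat U_i(t)$ are revealed after round $t$, with $\hat U_i(0)=0$. For $i\ge1$, both $|\hat U_i(t)-U_i(t)|$ and $|\hat U_{i-1}(t)-U_{i-1}(t)|$ are at most $R_i$.

We define agents $P_0,\ldots,P_M$ recursively. Agent $P_0$ runs a learner of level $0$. For $i\ge1$ and $j\in[H]$, let $t_j$ be the first round, if any, on which

$$\hat U_i(t)-\hat U_{i-1}(t)\ge22jR_i .$$

Agent $P_i$ draws $j\in[H]$ with probability $2^{j-1}/(2^H-1)$ and follows $P_{i-1}$ through round $t_j$. After each of the rounds $t_j,t_{j+1},\ldots,t_H$ that exists, it hands control to a fresh learner of level $i$.

**Lemma 8.** *For all $h\le i\le M$ and $t\le T$, the expected reward of $P_i$ on the first $t$ rounds is at least $U_h(t)-\Lambda R_h-i$.*

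*Proof.* The case $i=0$ follows from (A). Let $i\ge1$ and write $R=R_i$. One round increases $U_i-U_{i-1}$ by at most $1$, so (B) gives

$$(22j-2)R\le U_i(t_j)-U_{i-1}(t_j)\le(22j+3)R . \tag{6}$$

Fix $t$, and let $m$ be the number of indices $j$ with $t_j\le t$. Let $X_j$ be $i-1$ plus the expected reward on $[t]$, given that $P_i$ draws $j$.

Suppose that $j\le m$. Apply the induction hypothesis at time $t_j$ with $h=i-1$, recalling that $\Lambda R_{i-1}\le R$. Then apply (A) to each of the $m-j+1$ learners of level $i$. This gives

$$X_j\ge U_{i-1}(t_j)+\sum_{l=j}^{m-1}U_i((t_l,t_{l+1}])+U_i((t_m,t])-(m-j+2)R .$$

By the upper bound in Eq. (6) and subadditivity,

$$X_j\ge U_i(t_m)+U_i((t_m,t])-(21j+m+5)R . \tag{7}$$

*The case $h=i$.* If $j\le m$, Eq. (7) gives $X_j\ge U_i(t)-\Lambda R$. If $j>m$, the last threshold has not been reached, so $U_i(t)\le U_{i-1}(t)+(22H+2)R$. The agent is still following $P_{i-1}$, and hence $X_j\ge U_{i-1}(t)-R\ge U_i(t)-\Lambda R$.

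*The case $h<i$.* If $j>m$, the induction hypothesis gives $X_j\ge U_h(t)-\Lambda R_h$. If $j\le m$, insert the lower bound of Eq. (6) at time $t_m$ into Eq. (7). Since $U_i\ge U_{i-1}\ge U_h$ on every interval, subadditivity gives

$$X_j\ge U_h(t)+\big(21(m-j)-7\big)R .$$

Averaging over $j$,

$$\mathbb E X_j\ge U_h(t)-\Lambda R_h+\frac{R}{2^H-1}\sum_{j=1}^m2^{j-1}\big(21(m-j)-7\big).$$

If $m\ge2$, the terms $j=m$ and $j=m-1$ cancel and the others are positive. If $m=1$, the last expression is $-7R/(2^H-1)\ge-1$. If $m=0$, it vanishes. This completes the induction. $\square$

It remains to run monitors and learners along a single walk. The agent cannot observe a whole row of rewards, so we let the monitors work on a thinned table.

Draw independent bits $\xi_{1-d},\ldots,\xi_T$ with mean $1/(d+1)$, and independent uniform edges $g_1,\ldots,g_T$. *Mark* a round $t>d$ if $\xi_t=1$ and $\xi_{t-1}=\cdots=\xi_{t-d}=0$. Define

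$$x_t(e)=r_t(e)\,\mathbf 1[t\text{ is marked and }g_t=e]. \tag{8}$$

For $t>d$ we have $\mathbb Ex_t=\alpha r_t$, with a known constant $\alpha\ge1/(3(d+1)|\mathcal E|)$.

Unmarked rows are zero and need no observation. To read a marked row $t$, the agent makes a *probe*: it spends the preceding $d$ rounds walking to the state of $g_t$, and then traverses $g_t$. Those $d$ rounds are unmarked. Probes therefore never conflict, and the agent can tell $d$ rounds ahead whether a monitor will ask for row $t$.

Learners are simulated copies of Algorithm 1. Call a round *lost* if it is within distance $d$ of a probed round, or is among the first $d$ rounds of the current learner. On lost rounds, the learner is told that its reward was zero. Its position can thus be computed ahead, and the agent uses the $d$ rounds after a probe or a start to join it, unless a new probe or start intervenes. On all other rounds, the agent copies the learner.

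---
**Algorithm 3:** Rustichello

**input:** a budget $B\in[T^{2/3},T]$

**initialize:** $\varphi(L)=\sqrt{LT}+T(DL/B^2)^{1/7}$, and caps $L_i=\Lambda^{7i}\lceil B^2/T\rceil$ for $i=0,\ldots,M$, where $L_M$ is the last one not exceeding $T$

1. Let $R_0=CB$ and $R_i=C\varphi(L_i)$ for $i\ge1$, where $C=\tilde O(1)$ is sufficiently large.
2. For each $i$, run Algorithm 2 on the table of Eq. (8), with $L=L_i$ and $\epsilon=\min\{1,\varphi(L_i)/T\}$. Let $\hat U_i(t)$ be its largest estimate after round $t$, divided by $\alpha$.
3. Run $P_M$, using Algorithm 1 with cap $L_i$ as the learner of level $i$.

---

Apart from the convex programs in Eq. (1), which have polynomial size, all steps are elementary and take time polynomial in $T$, $n$ and $|\mathcal A|$.

**Theorem 9.** *For every reward sequence, Rustichello with budget $B$ has $\mathrm{Reg}(k)\le\tilde O(B)$ for all $k\le B^2/T$, and*

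$$\mathrm{Reg}(k)\le\tilde O\Big(\sqrt{kT}+T\big(Dk/B^2\big)^{1/7}\Big)\qquad\text{for all }k>B^2/T .$$

*Proof.* We first compare the thinned table with the rewards. Fix a walk $u$ and a round $t$. Splitting the rounds by their residues modulo $d+1$ expresses $\sum_{i\le t}x_i(u_i)$ as $d+1$ sums of independent variables in $[0,1]$. Apply Hoeffding's inequality, with a union bound over the at most $n|\mathcal A|^k$ walks of each period $k$. With high probability, for all $k,t\le T$ and $u\in\mathcal W_k$,

$$\Big|\frac1\alpha\sum_{i\le t}x_i(u_i)-\sum_{i\le t}r_i(u_i)\Big|=\tilde O(\sqrt{kT}).$$

Next, apply Theorem 7 with $x$ fixed. Its hypotheses hold because $L_i\ge T^{1/3}$ and $\varphi(L_i)\ge\sqrt{L_iT}$. For large $T$ we have $DL_i\le T^{4/3}\le B^2$, so each monitor has $\epsilon\ge(DL_i/B^2)^{1/7}$. Thus, with probability at least $1-1/T$, the monitors together read $\tilde O(B)$ rows, and

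$$|\hat U_i(t)-U_i(t)|=\tilde O(\varphi(L_i))\qquad\text{for all }i\text{ and }t .$$

The complementary event adds at most $1$ to the regret.

Condition on an outcome of the thinning and the monitors in this event. Their behavior does not depend on the learners or on the draws made by the agents $P_i$. The probes and estimates are now fixed, and (B) holds for large enough $C$.

A learner started after a given round faces a fixed reward sequence, namely $r$ with $\tilde O(B)$ lost rounds replaced by zeros. The agent earns at least as much as the learner does on this sequence. The classes $\mathcal W_k$ are invariant under time shifts, so Theorem 2 gives (A) with error

$$\tilde O\big(B+T^{2/3}+\sqrt{L_iT}\big).$$

This is at most $R_i$ for large enough $C$, because $\sqrt{L_0T}=\Theta(B)$. Moreover, $\varphi(\Lambda^7L)\ge\Lambda\varphi(L)$ and $\varphi(L_0)\ge B$, so $R_i\ge\Lambda R_{i-1}$. Finally, $R_M\le T^2$ for large $T$.

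Lemma 8 now yields $\mathrm{Reg}(L_i)\le\Lambda R_i+M+1$ for every $i$, where $M=O(\log T)$. The case $i=0$ covers all $k\le L_0$. If $L_{i-1}<k\le L_i$, then $\varphi(L_i)\le\Lambda^{7/2}\varphi(k)$, and the claim follows. If $k>L_M$, then $T=\tilde O(\sqrt{kT})$ and the claim is trivial. $\square$

The two bounds of the introduction are special cases. For $B=D^{1/7}T^{6/7}$, the last term in Theorem 9 equals $B^{5/7}(\sqrt{kT})^{2/7}$, so $\mathrm{Reg}(k)\le\tilde O(B+\sqrt{kT})$ for all $k$. For $B=T^{2/3}$, it equals $k^{1/7}T^{17/21+o(1)}$, which is at most $\max\{T^{14/15+o(1)},\sqrt{kT}\}$.

## 6 DISCUSSION

We determined the regret against action cycles of bounded length, up to logarithmic factors, and showed that an agent can learn without being given the bound. In particular, it can keep the optimal rate against deterministic policies while competing with cycles almost as long as the game. The proof exploits the fact that a time lag has few divisors, so distinct cycle lengths draw on nearly disjoint parts of the autocorrelation of the rewards.

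The main open question is whether one agent can achieve $\tilde O(T^{2/3}+\sqrt{kT})$ for all $k$. We know of no obstruction. Our monitor pays a constant for each observation and never profits from the patterns that it detects, so the exponent $6/7$ may well be improvable. It is also open whether Theorem 9 has a high-probability version, since Lemma 8 balances gains and losses across different outcomes of a random draw.

Finally, Lemma 8 uses little about cycles. It turns any inexpensive estimate of nested benchmarks into a model selection guarantee against an oblivious adversary. It would be interesting to know which other competitor classes are much easier to evaluate than to learn.

## A AUDITING A SINGLE LENGTH

*Proof of Lemma 4.* The random choices below do not depend on $t$. We may therefore fix $t$ and finish with a union bound. Let $m=\lceil T/k\rceil$, so that $mk\le2T$, and treat all rows after round $t$ as zero. For $a\in[k]$, define the average over laps

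$$\bar x_a=\frac1m\sum_{i=0}^{m-1}x_{a+ik}.$$

For an interval $W\subseteq[k]$, let $G(W)$ be the maximum of $\sum_{a\in W}\bar x_a(u_a)$ over all walks indexed by $W$, with free endpoints. By Assumption 1, a walk can be closed, or joined to another walk, by changing at most $d$ steps. Hence, for adjacent intervals $W$ and $W'$,

$$\big|G([k])-v_k(x,t)/m\big|\le d,\qquad\big|G(W)+G(W')-G(W\cup W')\big|\le d . \tag{9}$$

Choose $J$ with $1/\epsilon\le2^J<2/\epsilon$. For $j=0,\ldots,J$, cut $[k]$ into consecutive *windows of level $j$*, each of length $2^j$ except possibly the last. Our assumptions give $\epsilon\ge\sqrt{L/T}\ge1/L$, so $2^J<4k$. The number $n_j$ of windows of level $j$ is therefore at most $5k/2^j$.

For each level $j$, draw $4^j$ laps independently and uniformly. For a window $W$ of that level, define $G_j(W)$ in the same way as $G(W)$, but with averages over the drawn laps. It can be computed by dynamic programming. By Hoeffding's inequality, with high probability all these averages are within $\tilde O(2^{-j})$ of the true ones, so

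$$|G_j(W)-G(W)|=\tilde O(1).$$

Condition on this event. Set $\Delta_0(W)=G_0(W)$. For $j\ge1$, set

$$\Delta_j(W)=G_j(W)-\sum_{W'}G_{j-1}(W'),$$

where $W'$ ranges over the one or two windows of level $j-1$ inside $W$. By Eq. (9), $|\Delta_j(W)|=\tilde O(1)$. The sum over all levels telescopes:

$$\sum_{j=0}^J\ \sum_{W\text{ of level }j}\Delta_j(W)=\sum_{W\text{ of level }J}G_J(W)=\frac{v_k(x,t)}m\pm\tilde O(n_J),$$

and $n_J=O(\epsilon k)$.

Estimate the inner sum at level $j$ by $n_j$ times the average of $\Delta_j$ over $4^{J-j}$ independent uniform windows. By Hoeffding's inequality, with high probability the error is $\tilde O(n_j2^{j-J})=\tilde O(\epsilon k)$. Adding the levels and multiplying by $m$ estimates $v_k(x,t)$ within $\tilde O(\epsilon T)$.

One value of $\Delta_j$ requires at most $2\cdot4^j\cdot2^j$ rows. The total number of rows is therefore at most

$$\sum_{j=0}^J4^{J-j}\cdot2\cdot8^j\le4\cdot8^J=O(\epsilon^{-3}).\qquad\square$$
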